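# On the stability of linear retarded differential equations: A Routh–Hurwitz theorem by delay reduction, and coefficient schedules that preserve dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper associates with each scalar single-delay retarded equation of order $n$ a quadratic ordinary differential equation on its $2n$ coefficients, which shortens the delay without affecting stability. Exponential stability holds if and only if the delay can be brought to zero in this way and the resulting polynomial of degree $n$ is Hurwitz. Both conditions are explicit in terms of a $2n\times 2n$ matrix exponential. We also count the unstable roots for all delays outside a discrete set, characterize dominance of real roots of multiplicity at least $n$, and extend the stability criterion to commensurate delays. Finally, we schedule all coefficients on the current delay according to the same differential equation. The dominant modes then remain exact solutions, and remain dominant, for every order-preserving time-varying delay lying between a positive constant and the nominal delay.

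## 1. Introduction

Stability of a linear ordinary differential equation can be read from its coefficients by the Routh–Hurwitz criterion. A single delay already makes the spectrum infinite, and a time-varying delay removes the spectral description altogether. Background on both difficulties can be found in Hale and Verduyn Lunel (1993) and Michiels and Niculescu (2014).

The equations studied here are

$$y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{k=0}^{n-1}\alpha_ky^{(k)}(t-\tau)=0,\tag{1}$$

with $n\ge1$, real coefficients, and $\tau>0$. Their characteristic function is

$$\Delta(s)=P(s)+e^{-s\tau}Q(s),\qquad P(s)=s^n+\sum_{k=0}^{n-1}a_ks^k,\quad Q(s)=\sum_{k=0}^{n-1}\alpha_ks^k.\tag{2}$$

The largest real part $\gamma$ of a root of $\Delta$ is the spectral abscissa, and (1) is exponentially stable exactly when $\gamma<0$. A root is *dominant* if its real part equals $\gamma$.

For $n=1$, the stability domain was described by Hayes (1950). For general $n$, exact tests are of two main kinds. Some examine $\Delta$ along the imaginary axis, or follow the roots that cross it (Pontryagin, 1955; Walton and Marshall, 1987; Stépán, 1989; Hassard, 1997). Others check the positivity of a matrix built from the delay Lyapunov matrix, whose size grows with the coefficients and the delay (Gomez et al., 2019; Bajodek et al., 2023).

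Another line of work produces equations whose dominant roots are known in advance. Mazanti, Boussaada and Niculescu (2020, 2021) found the unique coefficients for which a given $s_0\in\mathbb R$ is a root of the maximal multiplicity $2n$, and proved that all other roots then lie strictly to its left. This *multiplicity-induced dominance* was extended to neutral equations by Boussaada et al. (2022). Sufficient conditions for lower multiplicities appear in Balogh et al. (2022). These results concern constant delays. When the delay varies, stability of every frozen equation does not imply stability (Louisell, 2001), and delay-scheduled designs usually rest on sufficient matrix inequalities (Briat, 2015).

**Definition 1.** A delay $d:[0,\infty)\to(0,\infty)$ is *order-preserving* if $t\mapsto t-d(t)$ is nondecreasing.

Such a delay may be discontinuous and may decrease arbitrarily fast. The class includes the delays caused by aperiodic sampling with latency.

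We address two questions.

**(Q1)** Can the stability of (1) be reduced to the Routh–Hurwitz test for an explicit polynomial of degree $n$?

**(Q2)** Can the dominant modes of (1) be kept, and kept dominant, when the delay varies with time?

The starting point is that the coefficients of Mazanti et al. (2020) for $s_0=0$, which they observed to be singular as $\tau\to0$, solve an autonomous differential equation in $\tau$. Every equation (1) lies on exactly one solution of that differential equation. Theorem 2 uses this to answer (Q1), with one additional nonvanishing condition that is itself necessary for stability. Theorem 4 answers (Q2) for order-preserving delays that are bounded away from zero and at most $\tau$, provided all coefficients may depend on the current delay.

Several ingredients are classical.

- The linear system (10) below is the continuous Schur–Levinson recursion of Krein (1955); see Denisov (2006). Explicit solutions for rational data are known (Gohberg et al., 1998).
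- Counting roots with a Bezoutian form goes back to Hermite, and was extended to entire functions by Sakhnovich (1976).
- System (4) is of the type used to compute delay Lyapunov matrices (Kharitonov, 2013).
- Lemma 9 is a variant of the determinant test of Zhou and Khargonekar (1987), and lower bounds on numbers of poles by singular values are due to Adamjan et al. (1971).

To our knowledge, the closed equation on the coefficients of (1), the resulting criterion and exact root count, and the results on time-varying delays are new.

Section 2 illustrates the construction for $n=1$. Section 3 states the main results, Section 4 proves them, and Section 5 gives two examples.

*Notation.* We write $D=\mathrm d/\mathrm dt$ and $\vec y=(y,y',\dots,y^{(n-1)})^{\mathsf T}$, and denote Sobolev spaces by $H^n$. The number of roots of $f$ with positive real part, counted with multiplicities, is $N(f)$. For a polynomial or rational function $p$, we set $p^\#(s)=(-1)^np(-s)$.

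## 2. Motivating example: First-order case

Let $\Delta(s)=s+a+\alpha e^{-s\tau}$. Regard the delay as a variable $x$, and let the coefficients evolve from their given values at $x=\tau$ by

$$a'(x)=\alpha(x)^2,\qquad \alpha'(x)=a(x)\alpha(x).$$

The quantity $\mu^2=a^2-\alpha^2$ is conserved, and

$$\alpha(x)=\frac{\alpha}{Y(\tau-x)},\qquad Y(\theta)=\cosh\mu\theta+a\,\frac{\sinh\mu\theta}{\mu}.$$

The solution therefore reaches $x=0$ if and only if $Y$ has no zero in $[0,\tau]$. In that case one is left with the polynomial $s+a(0)+\alpha(0)$. Since $(a+\alpha)'=\alpha(a+\alpha)$, this polynomial is Hurwitz if and only if $a+\alpha>0$.

Suppose that $a+\alpha>0$. The condition on $Y$ is automatic if $a\ge|\alpha|$, and otherwise it reads

$$\tau<\frac{\arccos(-a/\alpha)}{\sqrt{\alpha^2-a^2}}.$$

These are exactly the stability conditions of Hayes. The particular solution $a(x)=-1/x$, $\alpha(x)=1/x$, which blows up precisely at $x=0$, consists of the equations having a double root at the origin.

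## 3. Main results

For general $n$, the *reduction equation* is

$$a_k'=-(-1)^{n-k}\alpha_{n-1}\alpha_k,\qquad \alpha_k'=\alpha_{k-1}-(-1)^{n-k}\alpha_{n-1}a_k,\qquad 0\le k\le n-1,\tag{3}$$

where $\alpha_{-1}=0$ and the data at $x=\tau$ are the coefficients of (1). We denote by $P_x,Q_x$ the polynomials with coefficients $a_k(x),\alpha_k(x)$, and set

$$\Delta_x=P_x+e^{-sx}Q_x,\qquad \Delta_x^\#(s)=(-1)^ne^{-sx}\Delta_x(-s)=Q_x^\#(s)+e^{-sx}P_x^\#(s).$$

The index $x$ is omitted when $x=\tau$.

Equation (3) will be solved by means of the delay-free system

$$P(D)\phi+Q(D)\psi=0,\qquad Q^\#(D)\phi+P^\#(D)\psi=0.\tag{4}$$

Write it as $(\vec\phi,\vec\psi)'=\mathcal A(\vec\phi,\vec\psi)$, and let $X(\theta),Y(\theta)$ be the two lower $n\times n$ blocks of $e^{\theta\mathcal A}$. Thus

$$\vec\psi(\theta)=X(\theta)\vec\phi(0)+Y(\theta)\vec\psi(0).$$

The function $\det Y$ is entire and equals $1$ at the origin, so its zeros are isolated. Define

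$$\nu=\sum_{0<\theta<\tau}\dim\ker Y(\theta).$$

Let $a$ and $\alpha$ be the row vectors of coefficients of (1). When $\det Y(\tau)\ne0$, the *reduced polynomial* is

$$R(s)=s^n+\Big(a+\alpha\,Y(\tau)^{-1}\big(I-X(\tau)\big)\Big)(1,s,\dots,s^{n-1})^{\mathsf T}.\tag{5}$$

Finally, let $\Pi$ be the monic polynomial whose roots are the common roots of $\Delta(s)$ and $\Delta(-s)$, each taken with the smaller of its two multiplicities. It divides

$$PP^\#-QQ^\#=P^\#\Delta-Q\Delta^\#,$$

so its degree is at most $2n$. Since $|\Delta(-s)|=|\Delta(s)|$ on the imaginary axis, $\Pi$ and $\Delta$ have the same imaginary roots, with the same multiplicities.

**Theorem 2.** *Let $\Delta$ be given by (2).*

*(a) Equation (1) is exponentially stable if and only if $\det Y$ has no zero in $[0,\tau]$ and $R$ is Hurwitz.*

*(b) If $\det Y(\tau)\ne0$, then $\Delta$ and $R$ have the same imaginary roots, with the same multiplicities, and*
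$$N(\Delta)=N(R)+\nu.$$

*(c) If $\Delta$ has at least $n$ roots on the imaginary axis, counted with multiplicities, then $N(\Delta)=N(\Pi)+\nu$. Hence these roots are dominant if and only if $\det Y$ has no zero in $(0,\tau)$ and all roots of $\Pi$ lie on the imaginary axis.*

After a translation of $s$, part (c) decides the dominance of any real root of multiplicity between $n$ and $2n$.

**Remark 3.** The first condition in (a) concerns a whole interval and is not a finite list of inequalities. By Lemmas 8 and 9, it has two equivalent forms: the solution of (3) does not blow up on $[0,\tau]$, or the system $Q(-s)/P(s)$ has gain less than $1$ on $L^2(0,\tau)$.

Part (a) therefore parametrizes all stable equations (1). Choose a monic Hurwitz polynomial $R$ of degree $n$ and any $Q_0$ of degree less than $n$. Set $P_0=R-Q_0$, and integrate (3) from $0$ to any $\tau>0$ before blow-up. Each stable equation arises exactly once.

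One also has $\nu\le N(\Delta)\le\nu+n$ for every $\tau$. The lower bound is (15) below. The upper bound follows from (b), after slightly decreasing $\tau$ if necessary, since roots in the open right half-plane persist. For fixed $P$ and $Q$, $\nu$ is nondecreasing in $\tau$. Thus no increase of the delay can lower the number of unstable roots by more than $n$.

We turn to (Q2). Fix $\sigma\ge\gamma$. Apply (3) to the quasipolynomial $\Delta(s+\sigma)$, obtaining a family $\widetilde\Delta_x$, and let $a_k^\sigma(x),\alpha_k^\sigma(x)$ be the coefficients of $\widetilde\Delta_x(s-\sigma)$. The *scheduled equation* is

$$y^{(n)}(t)+\sum_{k=0}^{n-1}a^\sigma_k(d(t))\,y^{(k)}(t)+\sum_{k=0}^{n-1}\alpha^\sigma_k(d(t))\,y^{(k)}(t-d(t))=u(t).\tag{6}$$

It coincides with (1) when $d\equiv\tau$ and $u=0$. Solutions belong to $H^n_{\rm loc}[-\tau,\infty)$ and satisfy (6) for almost every $t>0$. Let $\mathcal M_\sigma$ be the space of real exponential-polynomial solutions of (1) whose exponents have real part $\sigma$. This is the space of dominant modes if $\sigma=\gamma$, and it is $\{0\}$ if $\sigma>\gamma$.

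**Theorem 4.** *Let $\sigma\ge\gamma$ and $0<\underline\tau\le\tau$. The functions $a_k^\sigma,\alpha_k^\sigma$ are analytic on $(0,\tau]$. There exist $C,\delta>0$ such that the following holds for every order-preserving delay $d$ with values in $[\underline\tau,\tau]$.*

*(a) Let $u=0$. Every element of $\mathcal M_\sigma$ solves (6), and for every solution $y$ there is $y_*\in\mathcal M_\sigma$ such that*
$$|\vec y(t)-\vec y_*(t)|\le Ce^{(\sigma-\delta)t}\,\|y\|_{H^n(-\tau,0)},\qquad t\ge0.$$

*(b) Let $\gamma<0$ and $\sigma=0$, and let $\chi$ be the impulse response of $1/\Delta$. If $u\in L^2_{\rm loc}$ and $y=0$ on $[-\tau,0]$, then*
$$|y^{(k)}(t)|\le\|\chi^{(k)}\|_{L^2(0,\infty)}\|u\|_{L^2(0,t)},\qquad 0\le k\le n-1.$$

The choice $\sigma=\gamma$ thus loses nothing in decay rate. The choice $\sigma=0$ loses nothing in energy-to-peak gain, since the constant in (b) is the optimal one for the constant delay $\tau$. Both choices require the current delay to be known, and both modify the undelayed coefficients as well.

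**Corollary 5.** *Let $s_0\in\mathbb R$, and let $d$ be order-preserving with values in a compact subset of $(0,\infty)$. Replace $\tau$ by $d(t)$ in (1), and at each time use the coefficients that make $s_0$ a root of multiplicity $2n$ for the delay $d(t)$. Then there is $\delta>0$ such that every solution satisfies*
$$y(t)=e^{s_0t}\big(p(t)+O(e^{-\delta t})\big)$$
*for some polynomial $p$ of degree less than $2n$.*

**Remark 6.** For $n\ge3$, order preservation cannot be omitted from Corollary 5. Take $s_0=0$, so that $\Delta_x(s)=x^{-n}\Delta_1(xs)$, and fix $s$ with $\pi/n<\arg s<\pi/2$. The function $\Delta_1(z)$ has no root in the open right half-plane. It behaves there like a positive multiple of $z^{2n}$ near $0$, and like $z^n$ near infinity.

Consequently $\arg\Delta_x(s)$ moves from $2n\arg s$ to $n\arg s$ as $x$ runs over $(0,\infty)$, and it varies by at least $\pi$ on some compact interval $J$. Let $d(t)$ be the smallest $x\in J$ with $\operatorname{Re}(e^{st}\Delta_x(s))=0$. For this measurable delay, $\operatorname{Re}e^{st}$ is an exponentially growing solution.

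The stability criterion extends to commensurate delays. Fix $h>0$, and let $\mathcal E_m$ be the set of entire functions

$$\Delta(s)=\sum_{j=0}^mc_j(s)e^{-jhs},$$

where the $c_j$ are real rational functions satisfying $c_0=s^n+O(s^{n-1})$ and $c_j=O(s^{n-1})$ for $j\ge1$, as $s\to\infty$. The characteristic function of any system $\dot z(t)=\sum_jA_jz(t-jh)$ in $\mathbb R^n$, with finitely many delays, belongs to some $\mathcal E_m$. The set $\mathcal E_0$ consists of the real monic polynomials of degree $n$.

For $m\ge1$, one *reduction step* is defined as follows. Put $\tau=mh$ and $\Delta^\#(s)=(-1)^ne^{-s\tau}\Delta(-s)$. Choose an even monic real polynomial $q$ such that $P=qc_0$ and $Q=qc_m$ are polynomials. The step is *admissible* if the matrix $Y$ of this pair, whose order is $\deg P$, is invertible on $[0,h]$. In that case, solve (3) for this pair on $[\tau-h,\tau]$ and set

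$$U=\frac{c_0^\#\Delta-c_m\Delta^\#}{c_0c_0^\#-c_mc_m^\#},\qquad \Delta_x(s)=\frac{P_x(s)U(s)+e^{-sx}Q_x(s)U(-s)}{q(s)}.\tag{7}$$

The output of the step is $\Delta_{\tau-h}$.

**Theorem 7.** *An admissible step takes an element of $\mathcal E_m$ to an element of $\mathcal E_{m-1}$. A function $\Delta\in\mathcal E_m$ has no root in the closed right half-plane if and only if $m$ successive steps are admissible and the resulting polynomial of degree $n$ is Hurwitz.*

## 4. Proofs of the main results

### 4.1 The reduction equation

Call $x\in\mathbb C$ *regular* if $\det Y(\tau-x)\ne0$.

**Lemma 8.** *The solution of (3) extends meromorphically to $\mathbb C$ as*

$$\alpha(x)=\alpha\,Y(\tau-x)^{-1},\qquad a(x)=a-\alpha(x)X(\tau-x).\tag{8}$$

*Its poles are exactly the nonregular points. For regular $x$, the common roots of $\Delta_x$ and $\Delta_x^\#$ are those of $\Pi$, with multiplicities. Moreover, if $x=t-g$ is regular, every solution of (4) satisfies*

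$$\begin{aligned}P_x(D)\phi(t)+Q_x(D)\psi(g+\tau)&=0,\\ Q_x^\#(D)\phi(t)+P_x^\#(D)\psi(g+\tau)&=0.\end{aligned}\tag{9}$$

In particular, $R=\Delta_0$.

*Proof.* With $r=\alpha_{n-1}(x)$, equation (3) reads $\partial_xP_x=-rQ_x^\#$ and $\partial_xQ_x=sQ_x-rP_x^\#$. Hence both $(P_x,Q_x^\#)$ and $e^{-sx}(Q_x,P_x^\#)$ solve

$$\partial_xv_1=-rv_2,\qquad \partial_xv_2=-sv_2-rv_1.\tag{10}$$

So does their sum $(\Delta_x,\Delta_x^\#)$.

For $x$ near $\tau$, let $\rho_1(x,t),\rho_2(x,t)$ be the left-hand sides of (9) with $g=t-x$. Differentiation shows that they satisfy (10) with $\partial_t$ in place of $s$. As functions of $t$, they lie in the finite-dimensional space spanned by $\phi$, $\psi$ and their derivatives, so this is a linear ordinary differential equation in $x$. They vanish at $x=\tau$, and therefore identically.

Now $\phi^{(n)}(0)=-a\vec\phi(0)-\alpha\vec\psi(0)$, so $\rho_1(x,0)=0$ becomes

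$$(a(x)-a)\vec\phi(0)-\alpha\vec\psi(0)+\alpha(x)\vec\psi(\tau-x)=0.$$

The initial data are arbitrary, which gives (8). The functions (8) are meromorphic, and (3), (9) and (10) extend by analytic continuation.

The determinant $\det Y$ is the Wronskian of $n$ functions $\psi$ for which $\vec\phi(0)=0$. By (9) with $t=0$, these satisfy $P^\#_{\tau-\theta}(D)\psi(\theta)=0$. Liouville's formula gives

$$(\det Y)'(\theta)=a_{n-1}(\tau-\theta)\det Y(\theta).$$

Every nonregular point is therefore a pole of $a_{n-1}$.

Finally, integrate (10) along a complex path of regular points from $\tau$ to $x$. This relates $(\Delta_x,\Delta_x^\#)$ to $(\Delta,\Delta^\#)$ by a matrix that is entire and everywhere invertible in $s$. Common roots and their multiplicities are thus unchanged. ∎

Let $\Gamma_\theta$ be the causal convolution operator on $L^2(0,\theta)$ with transfer function $Q^\#/P$. It is a Hilbert–Schmidt operator.

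**Lemma 9.** *The operator $\Gamma_\tau$ has exactly $\nu$ singular values greater than $1$. For $\theta>0$, one has $\|\Gamma_\theta\|<1$ if and only if $\det Y$ has no zero in $[0,\theta]$.*

*Proof.* By definition, $\Gamma_\theta f=Q^\#(D)\phi$, where $P(D)\phi=f$ and $\vec\phi(0)=0$. The adjoint is obtained by reversing time, so $\Gamma_\theta^*f_1=Q(D)\psi$, where $P^\#(D)\psi=f_1$ and $\vec\psi(\theta)=0$.

Solutions of (4) with $\vec\phi(0)=\vec\psi(\theta)=0$ thus correspond bijectively to pairs with $f=-\Gamma_\theta^*f_1$ and $f_1=-\Gamma_\theta f$. Hence $1$ is a singular value of multiplicity $\dim\ker Y(\theta)$.

The operators $\Gamma_\theta$ are compressions of one another and, extended by zero, depend continuously on $\theta$ in norm. Each singular value is therefore continuous and nondecreasing in $\theta$, and tends to $0$ with $\theta$. It takes the value $1$ at most once, because the zeros of $\det Y$ are isolated. Both assertions follow. ∎

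### 4.2 A quadratic form on moving windows

For regular $x\ge0$, let $B_x$ and $C_x$ be the coefficient matrices of

$$\frac{P_x(s)P_x(w)-Q_x^\#(s)Q_x^\#(w)-P_x^\#(s)P_x^\#(w)+Q_x(s)Q_x(w)}{s+w}$$

and

$$\frac{P_x(s)Q_x(w)-Q_x^\#(s)P_x^\#(w)}{s+w},$$

with rows indexed by the powers of $s$. Both numerators vanish at $w=-s$, so these are polynomials of degree less than $n$ in each variable. For $t-g=x$, define the symmetric bilinear form

$$\begin{aligned}V_{g,t}(y,z)={}&\int_g^t\big(P_x(D)y\;P_x(D)z-Q_x^\#(D)y\;Q_x^\#(D)z\big)\\&+\vec y(g)^{\mathsf T}B_x\vec z(g)+\vec y(t)^{\mathsf T}C_x\vec z(g)+\vec z(t)^{\mathsf T}C_x\vec y(g).\end{aligned}\tag{11}$$

It acts on $H^n(g,t)$ if $x>0$, and on the vectors $\vec y(t)\in\mathbb R^n$ if $x=0$. Set also

$$F_y=P_x(D)y(t)+Q_x(D)y(g),\qquad G_y=Q_x^\#(D)y(t)+P_x^\#(D)y(g).$$

**Lemma 10.** *Consider a Lipschitz path from $(g_0,t_0)$ to $(g_1,t_1)$ along which $g$ and $t$ are nondecreasing and $t-g$ is nonnegative and regular. For $y,z\in H^n(g_0,t_1)$,*

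$$V_{g_1,t_1}(y,z)-V_{g_0,t_0}(y,z)=\int F_yF_z\,\mathrm dt-\int G_yG_z\,\mathrm dg.\tag{12}$$

*Proof.* For $y=e^{s\,\cdot}$ and $z=e^{w\,\cdot}$, expanding (11) gives

$$V_{g,t}(y,z)=e^{(s+w)t}K_{t-g},\qquad K_x=\frac{\Delta_x(s)\Delta_x(w)-\Delta_x^\#(s)\Delta_x^\#(w)}{s+w}.$$

By (10), $\partial_xK_x=\Delta_x^\#(s)\Delta_x^\#(w)$. Hence $\partial_gV=-G_yG_z$ and $\partial_tV=F_yF_z$, which proves (12) for exponentials.

Real exponentials span a dense subspace of $H^n(g_0,t_1)$, so it remains to check that both sides are bounded forms. The differences $F_y-y^{(n)}(t)$ and $G_y-y^{(n)}(g)$ are bounded by a multiple of $\sup|\vec y|$. By monotonicity of the path, $\int y^{(n)}(t)^2\,\mathrm dt$ and $\int y^{(n)}(g)^2\,\mathrm dg$ are at most $\|y^{(n)}\|_{L^2}^2$. This gives the required bounds. ∎

The *index* of a form is the largest dimension of a subspace on which it is negative definite. Let $\mathcal K$ be the space of real solutions of $\Pi(D)y=0$.

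**Lemma 11.** *Let $x=t-g\ge0$ be regular. Then $\mathcal K$ lies in the kernel of $V_{g,t}$, and*

$$\operatorname{ind}V_{g,t}=N(\Delta_x)-N(\Pi).\tag{13}$$

*If $x=\tau$ and (1) is exponentially stable, then $V_{g,t}$ is positive definite.*

*Proof.* By translation invariance, take $t=0$ and write $V=V_{-x,0}$. We apply (12) along the line $t-g=x$. On this line, $y\mapsto F_y$ and $y\mapsto G_y$ are time-invariant operators with symbols $\Delta_x$ and $\Delta_x^\#$. By Lemma 8, $\mathcal K$ consists of the exponential polynomials annihilated by both. Given $y\in\mathcal K$ and any $z$, extend $z$ so that it vanishes near $-\infty$. Then (12) gives $V(y,z)=0$.

Each element of the domain of $V$ generates a solution of $F_y=0$ for $t>0$. By spectral decomposition (Hale and Verduyn Lunel, 1993, Chapter 7), this solution is the sum of an exponential-polynomial solution with exponents in the closed right half-plane and a solution that decays exponentially with its first $n$ derivatives. The domain thus splits as $\mathcal X_+\oplus\mathcal X_c\oplus\mathcal X_-$, the unstable, central and stable parts. Here $\dim\mathcal X_+=N(\Delta_x)$ and $\mathcal X_c\subset\mathcal K$. By (12),

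$$V(y,y)=\int_0^\infty G_y^2\,\mathrm dt\ \text{ on }\mathcal X_-,\qquad V(y,y)=-\int_{-\infty}^0G_y^2\,\mathrm dt\ \text{ on }\mathcal X_+.\tag{14}$$

So $V$ is negative definite on any complement of $\mathcal K\cap\mathcal X_+$ in $\mathcal X_+$. Such a complement has dimension $N(\Delta_x)-N(\Pi)$. On the other hand, $V$ is nonnegative on $\mathcal X_-+\mathcal K$, which has that same codimension. This proves (13).

Suppose finally that $x=\tau$, that (1) is exponentially stable, and that $V(y,y)=0$. By (14), $(y,y(\cdot-\tau))$ solves (4) on $(0,\infty)$. Hence $y$ is an exponential polynomial on $[-\tau,\infty)$, and it belongs to $\mathcal K$. The roots of $\Pi$ are roots of $\Delta$ and are symmetric about the origin, so $\Pi=1$ and $y=0$. ∎

### 4.3 Proof of Theorem 2

Write $V=V_{0,\tau}$ and $\mathcal X_0=\{y\in H^n(0,\tau)\mid\vec y(0)=0\}$. The map $y\mapsto f=P(D)y$ is a bijection from $\mathcal X_0$ onto $L^2(0,\tau)$. On $\mathcal X_0$, formula (11) reduces to $V(y,y)=\|f\|^2-\|\Gamma_\tau f\|^2$. Lemmas 9 and 11 then give

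$$\nu=\operatorname{ind}V|_{\mathcal X_0}\le\operatorname{ind}V=N(\Delta)-N(\Pi).\tag{15}$$

To prove (b), let $\eta\in\mathbb R^n$. Since $Y(\tau)$ is invertible, (4) has a unique solution $(\phi_\eta,\psi_\eta)$ with $\vec\phi_\eta(0)=\vec\psi_\eta(\tau)=\eta$. By (9), $F_{\phi_\eta}=0$ at $(g,t)=(0,t)$ for every regular $t$.

If $z$ is an exponential, the function $t\mapsto V_{0,t}(\phi_\eta,z)$ extends meromorphically to $\mathbb C$. By (12) it is constant near $t=\tau$, and hence everywhere. Since $0$ is regular, we obtain, by density,

$$V(\phi_\eta,z)=V_{0,0}(\phi_\eta,z)\qquad\text{for all }z\in H^n(0,\tau).$$

The right-hand side depends only on $\eta$ and $\vec z(0)$. Therefore

$$H^n(0,\tau)=\mathcal X_0\oplus\{\phi_\eta\mid\eta\in\mathbb R^n\}$$

is a $V$-orthogonal decomposition, and $V$ coincides with $V_{0,0}$ on the second summand. Applying (13) at $x=\tau$ and at $x=0$ yields

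$$N(\Delta)-N(\Pi)=\nu+N(R)-N(\Pi).$$

By Lemma 8, the imaginary roots of $R$, like those of $\Delta$, are the imaginary roots of $\Pi$. This proves (b).

Sufficiency in (a) follows from (b). Conversely, if (1) is exponentially stable, then $V$ is positive definite. Thus $\|\Gamma_\tau f\|<\|f\|$ for $f\neq0$, and $\|\Gamma_\tau\|<1$ by compactness. By Lemma 9, $\det Y$ has no zero in $[0,\tau]$, and (b) shows that $R$ is Hurwitz.

Under the assumption of (c), $\deg\Pi\ge n$, so $y\mapsto\vec y(0)$ maps $\mathcal K$ onto $\mathbb R^n$. Hence $H^n(0,\tau)=\mathcal X_0+\mathcal K$. Since $\mathcal K$ lies in the kernel of $V$, equality holds in (15). ∎

### 4.4 Proof of Theorem 4

The substitution $y=e^{\sigma t}\tilde y$ reduces the proof to the case $\sigma=0$. Then $N(\Delta)=0$ and $\mathcal M_0=\mathcal K$. By (15), $\nu=0$, so every $x\in(0,\tau]$ is regular and the coefficients are analytic there. By Lemma 8, the elements of $\mathcal K$ solve (6) with $u=0$.

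*Step 1: a nonnegative functional.* The form $V_{g,g+\tau}$ is nonnegative by (13). If $0<t-g<\tau$, extend $y\in H^n(g,t)$ to $[g,g+\tau]$ by solving the ordinary differential equation $F_y=0$ with $g$ fixed. By (12), the extension $z$ satisfies

$$V_{g,t}(y,y)=V_{g,g+\tau}(z,z)\ge0.\tag{16}$$

Let $y$ solve (6), and put $g(t)=t-d(t)$ and $W(t)=V_{g(t),t}(y,y)$. Complete the graph of $g$ by a segment at each jump, and parametrize the resulting curve by $\lambda=g+t$. This gives a path as in Lemma 10, along which $t-g\in[\underline\tau,\tau]$. The jumps are countable, so $F_y=u$ almost everywhere with respect to $\mathrm dt$. Hence

$$W(t_1)-W(t_0)=\int_{t_0}^{t_1}u^2\,\mathrm dt-\int G_y^2\,\mathrm dg.\tag{17}$$

*Step 2: the dissipation controls the distance to $\mathcal K$.* Let $u=0$. Below, $C$ denotes constants depending only on $\Delta$ and $\underline\tau$. Fix $t_0\ge0$, and put $t_1=t_0+2\tau$ and $\varepsilon^2=W(t_0)-W(t_1)$.

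Since $Y(\tau-d(t_0))$ is invertible, some solution of (4) satisfies

$$\vec\phi(t_0)=\vec y(t_0),\qquad\vec\psi(g(t_0)+\tau)=\vec y(g(t_0)).$$

Let $\xi=y-\phi$ and $\zeta=y-\psi(\cdot+\tau)$. Along the path, (9) gives

$$P_x(D)\xi(t)+Q_x(D)\zeta(g)=F_y,\qquad Q_x^\#(D)\xi(t)+P_x^\#(D)\zeta(g)=G_y.$$

The vector $Z=(\vec\xi(t),\vec\zeta(g))$ is absolutely continuous in $\lambda$ and vanishes at the initial point. These two relations show that

$$|\mathrm dZ|\le C|Z|\,\mathrm d\lambda+|G_y|\,\mathrm dg.$$

By (17) and the Cauchy–Schwarz and Gronwall inequalities, $|Z|\le C\varepsilon$ up to time $t_1$. The first relation then yields $\|\xi\|_{H^n(t_0,t_1)}\le C\varepsilon$.

Both $t$ and $g$ sweep the interval $[t_0,t_0+\tau]$, so $|\phi-\psi(\cdot+\tau)|\le C\varepsilon$ there. Consider the linear map sending a solution of (4) to the restriction of $\phi-\psi(\cdot+\tau)$ to this interval. By analyticity, its kernel consists of the pairs $(k,k(\cdot-\tau))$ with $k\in\mathcal K$. The solution space of (4) is finite-dimensional and translation invariant, so $(\phi,\psi)$ lies within $C\varepsilon$ of this kernel. Thus some $k\in\mathcal K$ satisfies

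$$\|y-k\|_{H^n(t_0,t_1)}\le C\varepsilon.\tag{18}$$

*Step 3: proof of (a).* The forms (11) are uniformly bounded for $x\in[\underline\tau,\tau]$, and $\mathcal K$ lies in their kernels. Hence (18) gives

$$W(t_1)\le C\big(W(t_0)-W(t_1)\big).$$

It follows that $W(t)\le CW(0)e^{-2\delta t}$ for some $\delta>0$ independent of $d$.

Put $M=\|y\|_{H^n(-\tau,0)}$, so that $W(0)\le CM^2$. Let $k_j$ be the function in (18) for $t_0=j\tau$. Then

$$\|y-k_j\|_{H^n(j\tau,(j+2)\tau)}\le CMe^{-\delta j\tau}.$$

Consecutive intervals overlap on an interval of length $\tau$, and all roots of $\Pi$ are imaginary. Therefore, for all $t$,

$$|\vec k_{j+1}(t)-\vec k_j(t)|\le CM(1+|t-j\tau|)^{2n}e^{-\delta j\tau}.$$

So $k_j$ converges to some $y_*\in\mathcal K$. Summing this bound over $j\ge\lfloor t/\tau\rfloor$ proves (a).

*Step 4: proof of (b).* By (17), $W(t)\le\|u\|_{L^2(0,t)}^2$. Let $z$ be the extension in (16), with $g=g(t)$. Extend it further to $(-\infty,g]$ by solving $G_z=0$ backwards with the constant delay $\tau$. This equation is (1) in reversed time, so $z$ decays exponentially at $-\infty$.

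Let $f$ be the left-hand side of (1) evaluated on $z$. By (12) and (16), $W(t)=\int_{-\infty}^{g+\tau}f^2$. Moreover,

$$y^{(k)}(t)=z^{(k)}(t)=\int_0^\infty\chi^{(k)}(\theta)f(t-\theta)\,\mathrm d\theta.$$

The Cauchy–Schwarz inequality concludes the proof. ∎

### 4.5 Proof of Corollary 5

Translate so that $s_0=0$, and take $\tau\ge\sup d$. For each delay $x>0$, exactly one choice of coefficients makes $0$ a root of multiplicity $2n$, and the coefficients of index $k$ are constant multiples of $x^{k-n}$ (Mazanti et al., 2021, Theorem 3.1(a)). Let $\Delta$ be the corresponding quasipolynomial for the delay $\tau$. Since $\deg\Pi\le2n$, we have $\Pi=s^{2n}$.

By Lemma 8, $\Delta_x$ has the same multiple root for $x$ near $\tau$. The solution of (3) is therefore the family just described, and it has no pole in $(0,\tau]$. Thus $\nu=0$, and Theorem 2(c) gives $\gamma=0$, which recovers the known dominance for a constant delay. The space $\mathcal M_0$ consists of the polynomials of degree less than $2n$, and Theorem 4(a) applies. ∎

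### 4.6 Proof of Theorem 7

Since $q$ is even, the operation $\#$ is the same for the orders $n$ and $\deg P$. Expanding (7) gives

$$U(s)=1+\sum_{j=1}^{m-1}U_j(s)e^{-jhs},$$

with rational $U_j=O(1/s)$. It also gives $c_0(s)U(s)+c_m(s)e^{-s\tau}U(-s)=\Delta(s)$, that is, $\Delta_\tau=\Delta$.

Suppose that the step is admissible, and set $\Delta_x^\#(s)=(-1)^ne^{-sx}\Delta_x(-s)$. The pair $(\Delta_x,\Delta_x^\#)$ is a combination, with coefficients independent of $x$, of the two solutions of (10) found in Lemma 8. It thus solves (10) with entire data at $x=\tau$. Consequently $\Delta_x$ is entire, depends continuously on $x$, and has the same imaginary roots as $\Delta$.

By (7), $\Delta_{\tau-h}\in\mathcal E_{m-1}$. Also, $\Delta_x(s)/s^n\to1$ as $s\to\infty$ in the closed right half-plane, uniformly for $x\in[\tau-h,\tau]$. By the argument principle, $\Delta$ has no root in that half-plane if and only if $\Delta_{\tau-h}$ has none.

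It remains to show that the step is admissible whenever $\Delta$ has no root there. In that case $S=\Delta^\#/\Delta$ is bounded and analytic in the right half-plane, and has modulus $1$ on its boundary. Furthermore, $e^{hs}(S-Q^\#/P)$ is bounded when $\operatorname{Re}s$ is large. Given $f\in L^2(0,h)$, let $f_1$ have Laplace transform $S\hat f$. Then $\|f_1\|_{L^2(0,\infty)}=\|f\|$, and $\Gamma_hf$ is the restriction of $f_1$ to $(0,h)$.

If $\|\Gamma_h\|\ge1$, compactness provides $f\ne0$ such that $f_1$ is supported in $[0,h]$. Then

$$\hat f/\Delta=\hat f_1/\Delta^\#.$$

The left-hand side is analytic in the closed right half-plane and tends to $0$ at infinity there. The right-hand side has the same properties in the closed left half-plane, because $h\le\tau$. Liouville's theorem gives $f=0$, a contradiction. So $\|\Gamma_h\|<1$, and the step is admissible by Lemma 9. Induction on $m$ completes the proof. ∎

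## 5. Illustrative examples

Consider first the oscillator

$$y''(t)+\tfrac52y(t)-\tfrac32y(t-\tau)=0.$$

In (4), the functions $\phi+\psi$ and $\phi-\psi$ are harmonic oscillations of frequencies $1$ and $2$. One finds $\det Y(\theta)=(2-\cos\theta)\cos^4(\theta/2)$ and $Y(\pi)=0$, while (5) gives

$$R(s)=s^2+\frac{3\tan(\tau/2)\cos\tau}{2-\cos\tau}\,s+\frac{2(2-\cos\tau)}{1+\cos\tau}.$$

By Theorem 2(a), the equation is exponentially stable exactly when $0<\tau<\pi/2$. Theorem 2(b) gives the following counts.

| Range of $\tau$ | $N(R)$ | $\nu$ | $N(\Delta)$ |
|---|---|---|---|
| $(0,\pi/2)$ | 0 | 0 | 0 |
| $(\pi/2,\pi)$ | 2 | 0 | 2 |
| $(\pi,3\pi/2)$ | 0 | 2 | 2 |
| $(3\pi/2,2\pi)$ | 2 | 2 | 4 |
| $(2\pi,5\pi/2)$ | 0 | 2 | 2 |

The last two rows show that the largest decrease allowed by Remark 3 does occur.

Consider next the second-order design of Mazanti et al. (2020), with the delay replaced by $d=d(t)$:

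$$\begin{aligned}y''(t)&-\Big(\frac4d+2s_0\Big)y'(t)+\Big(\frac6{d^2}+\frac{4s_0}d+s_0^2\Big)y(t)\\&-\frac{2e^{s_0d}}d\Big[y'(t-d)-\Big(s_0-\frac3d\Big)y(t-d)\Big]=0.\end{aligned}$$

Let $d$ be order-preserving, bounded, and bounded away from zero. By Corollary 5, $e^{-s_0t}y(t)$ converges exponentially to a polynomial of degree at most $3$, for every solution $y$. The assigned rate $s_0$ is thus retained, even if the delay jumps.
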